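\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\br}{{\boldsymbol{r}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bH}{{\boldsymbol{H}}}
\newcommand{\bW}{{\boldsymbol{W}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\cN}{{\mathcal{N}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\Ci}{C_\text{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{The Channel Capacity at an Exact Photon Number}
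\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a classical memoryless channel whose cost function takes every nonnegative value, the capacity is the same whether the cost of each codeword is upperbounded or prescribed exactly. It is shown that this coding theorem fails in the quantum description of an optical link, if an exact cost means that every codeword is an eigenstate of the total photon number. The equal-cost capacity is determined for every memoryless Gaussian channel or Gaussian measurement on finitely many modes. It equals the best rate of coherent states with circularly symmetric Gaussian modulation. This is never less than half the ordinary capacity, and for ideal homodyne detection it is exactly half at every power. The converse rests on a new entropic uncertainty relation for Gaussian channels. Outside the Gaussian class, a measurement is constructed whose equal-cost capacity stays below any given positive number at all powers, while its ordinary capacity grows logarithmically. For every memoryless channel, a sublinear tolerance in the photon number does not raise the equal-cost capacity, provided that the error probability is required to decay exponentially.
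\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n his} 1959 study of the Gaussian channel \cite{shannon59}, Shannon compared codes whose codewords have at most a given energy with codes whose codewords have exactly that energy. He observed that one extra symbol, which spends whatever energy is left, turns a code of the first kind into a code of the second. Agrell \cite{agrell15} developed this into a general theory, with optical fibers as the motivating application. For any static memoryless channel whose cost function takes every nonnegative value, he proved that the information capacity at an exact average cost is nondecreasing. He then deduced an \emph{equal-cost coding theorem:} the capacity is unchanged if all codewords are required to have the same cost. The purpose of this paper is to find out how far these two results can be extended.

The ultimate limits of an optical link are set by quantum mechanics, where the cost is an observable, the photon number \cite{caves94}. Under an upperbounded cost, these limits are now well understood. The capacity is known for homodyne and heterodyne receivers \cite{hall94, holevo22} and for phase-insensitive Gaussian channels \cite{ghg15}. Building on an entanglement inequality by Adesso \cite{adesso26}, it was recently found for all single-mode Gaussian channels \cite{alg26}, and the multimode case is treated in \cite{gao26}.

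The equal-cost problem has two quantum versions. If only the \emph{mean} photon number of each codeword is prescribed, the classical arguments go through. We study the other version, in which a count of the photons in any codeword gives the same result with certainty. Shannon's construction is then in trouble. The codewords of a good code are typically superpositions of different photon numbers, so the extra symbol has to be entangled with the rest of the codeword, and this destroys the superposition.

It is well known that forbidding such superpositions amounts to removing a phase reference \cite{bartlett07}. Communication with an unknown phase was studied in, e.g., \cite{zhuang21, cacioppo21}, and signals of definite total photon number appear in recent work on capacity corrections for phase-insensitive channels \cite{fluct26}. On a phase-insensitive channel, however, a common phase can be compensated by the receiver. This is not so for a homodyne receiver, or for a lossy link with a phase-sensitive amplifier. To our knowledge, the equal-cost capacity of such channels has not been determined, nor shown to differ from the ordinary capacity.

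We prove that the monotonicity result of \cite{agrell15} survives and that the coding theorem does not. For every memoryless Gaussian channel on finitely many modes, we obtain a single-letter formula for the equal-cost capacity. It shows that at most half of the capacity is lost, and that ideal homodyne detection loses exactly half. A non-Gaussian channel can lose almost everything. The loss persists if the photon number may vary in a window of sublinear width, as long as exponentially small error probabilities are required.

The main difficulty is the Gaussian converse, since the codewords may be entangled over all channel uses. The output entropy bound in \cite[Th.~1]{alg26} does not suffice. It depends only on the second moments of the input, and when these are large it reduces to the unconstrained minimum, which is attained by a squeezed state. We prove instead that the output entropies of a state and of its $90^\circ$ rotation add up to at least twice the output entropy of the vacuum. For homodyne detection, this is the classical inequality of \cite{beckner75, bbm75}, and for phase-insensitive channels, it is the minimum output entropy theorem of \cite{ghg15}. The general case appears to be new. Sums of such entropies were also bounded in \cite{depalma21}, but with constants that are attained in the limit of highly mixed states and not at the vacuum.

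\section{Channel Capacity and Photon Number} \label{sec:def}

The input in each channel use consists of $n<\infty$ bosonic modes with annihilation operators $a_1,\ldots,a_n$. Its cost is the photon number $B=\sum_j a_j^\dagger a_j$, and the total over $N$ uses is $B_N=B^{(1)}+\cdots+B^{(N)}$. A state has \emph{bounded photon number} if it is supported on the finite-dimensional subspace $B_N\le k$ for some $k$. A \emph{rotation} by $\theta$ is the map $\rho\mapsto e^{i\theta B_N}\rho e^{-i\theta B_N}$. Logarithms are natural, $S$ is the von Neumann entropy, $D$ is the relative entropy, and $g(x)\triangleq(x+1)\log(x+1)-x\log x$.

\begin{definition}
A \emph{channel} $\cN$ is either a completely positive, trace-preserving map from the $n$ modes to a quantum system with a separable Hilbert space, or a measurement of the $n$ modes whose outcome is a real vector. It acts on $N$ uses as $\cN^{\otimes N}$.
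\end{definition}

All channels are thus memoryless, and static in the sense of \cite{agrell15}. A code of length $N$ consists of arbitrary input states, the codewords, and a measurement on the $N$ outputs. Let $\tilde M(N,p,\beta)$ be the largest size of a code in which every codeword has error probability at most $p$ and is supported on $B_N\le N\beta$. Let $M(N,p,\beta)$ be defined likewise, with support on $B_N=\lfloor N\beta\rfloor$. For $\beta>0$, the \emph{ordinary} and \emph{equal-cost capacities} are
\begin{align}
\tilde C(\beta)\triangleq\lim_{p\to0}\liminf_{N\to\infty}\frac{\log\tilde M(N,p,\beta)}{N},\qquad
C(\beta)\triangleq\lim_{p\to0}\liminf_{N\to\infty}\frac{\log M(N,p,\beta)}{N}.
\end{align}
Clearly $C\le\tilde C$. All converses below hold also with $\limsup$.

\begin{definition}
An \emph{ensemble} $\cE$ of length $\ell$ is a finite family of states $\rho_x$ of bounded photon number on $\ell$ uses, with probabilities $q_x$. Its \emph{cost} is $\ell^{-1}\sum_xq_x\Tr(\rho_xB_\ell)$. It is \emph{sharp} if each $\rho_x$ is supported on one eigenspace of $B_\ell$, which may depend on $x$.
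\end{definition}

Let $\Omega(\beta)$ be the set of ensembles of any length and cost at most $\beta$. The mutual information between the label $X$ and the output $Y$ is
\begin{align} \label{eq:chi}
\chi(\cE)\triangleq I(X;Y)=\sum_xq_xD\big(\cN^{\otimes\ell}(\rho_x)\,\big\|\,\cN^{\otimes\ell}(\bar\rho)\big),
\end{align}
where $\bar\rho=\sum_xq_x\rho_x$. Rotating all states by $\theta$ gives an ensemble $\cE_\theta$, and we let $\bar\chi(\cE)\triangleq(2\pi)^{-1}\int_0^{2\pi}\chi(\cE_\theta)\,d\theta$. Suprema of $\chi/\ell$ or $\bar\chi/\ell$ over $\Omega(\beta)$, or over its sharp members, may be restricted to costs strictly below $\beta$. To see this, take many independent copies of an ensemble and append one use in the vacuum state.

Two standard facts will be used \cite{holevo19, hayashi03}. First, a code of size $M$ and error probability $p$, regarded as a uniform ensemble, satisfies
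\begin{align} \label{eq:fano}
(1-p)\log M\le\chi+\log2.
\end{align}
Second, the \emph{direct coding theorem} states that if $\cE$ has cost below $\beta'$, then every rate below $\chi(\cE)/\ell$ is achievable with codewords that are tensor products of the states $\rho_x$ and have mean photon number at most $\beta'$ per use.

The photon number of such a codeword has variance $O(N)$. If $\beta'<\beta$, Chebyshev's inequality shows that projecting it onto $B_N\le N\beta$ changes it by $o(1)$ in trace norm. This gives the known formula
\begin{align} \label{eq:ctilde}
\tilde C(\beta)=\sup_{\cE\in\Omega(\beta)}\chi(\cE)/\ell.
\end{align}

The \emph{information capacity} $\Ci(\beta)$ is the same supremum over ensembles of cost exactly $\beta$. The proof of \cite[Th.~1]{agrell15} applies to it. A costly ``satellite'' state of probability $\epsilon$ raises the cost to any desired value, while at least a fraction $1-\epsilon$ of $\chi$ is retained. Hence $\Ci$ is nondecreasing and equal to $\tilde C$. What remains of the classical theory is the question whether $C=\Ci$.

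\section{General Channels} \label{sec:general}

The equal-cost capacity is obtained from \eqref{eq:ctilde} by averaging the mutual information over a rotation at the channel input.

\begin{theorem}[Coding Theorem] \label{th:coding}
For any channel and any $\beta>0$,
\begin{align} \label{eq:coding}
C(\beta)=\sup_{\text{sharp }\cE\in\Omega(\beta)}\chi(\cE)/\ell=\sup_{\cE\in\Omega(\beta)}\bar\chi(\cE)/\ell.
\end{align}
\end{theorem}

\begin{IEEEproof}
An equal-cost code is a sharp ensemble, so $C(\beta)$ is at most the first supremum by \eqref{eq:fano}. Conversely, apply the direct coding theorem to a sharp ensemble of cost below $\beta$, with $\lfloor(N-1)/\ell\rfloor$ factors. Each codeword then has a definite photon number, which is at most $\lfloor N\beta\rfloor$. As in \cite{shannon59}, the missing photons are sent in the remaining uses, in a number state, and ignored by the decoder. This proves the first equality.

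A sharp ensemble is invariant under rotations, so it has $\bar\chi=\chi$. Hence the second supremum is at least the first. For the reverse inequality, let the states of $\cE\in\Omega(\beta)$ have at most $k$ photons. Take $m$ independent copies of $\cE$, with joint label $X$, and let $L=mk+1$. Rotate all $m\ell$ uses by one angle $\Theta$, which is independent of $X$ and uniform on $L$ equally spaced points of the circle. The offset of these points can be chosen so that $\E[\chi(\cE_\Theta)]\ge\bar\chi(\cE)$.

Averaging over $\Theta$ removes all matrix elements between different total photon numbers, because these differ by less than $L$. The input given $X$ is therefore a mixture of states of definite photon number $J$. The ensemble labeled by $(X,J)$ is sharp and has the same cost as $\cE$. By the chain rule, as in \cite[Lemma~3]{agrell15},
\begin{align}
I(X,J;Y)\ge I(X;Y)\ge I(X;Y|\Theta)-H(\Theta)\ge m\bar\chi(\cE)-\log(mk+1).
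\end{align}
Dividing by $m\ell$ and letting $m\to\infty$ completes the proof.
\end{IEEEproof}

Intuitively, a transmitter that fixes the photon number gives up control of the carrier phase. The unknown phase is a single parameter, so learning it costs no rate. What matters is that the channel may be worse at some phases than at others.

We call a channel \emph{phase-insensitive} if every rotation of its input can be undone by processing its output. Examples are cascades of loss, dispersion, Kerr nonlinearity, and phase-insensitive amplifiers, possibly followed by heterodyne or direct detection. For such channels, data processing gives $\chi(\cE_\theta)\ge\chi(\cE)$, and the next result follows from \eqref{eq:ctilde} and \eqref{eq:coding}.

\begin{corollary} \label{cor:insensitive}
For any channel, $C(\beta)$ is nondecreasing. If the channel is phase-insensitive, then $C=\tilde C=\Ci$.
\end{corollary}

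Without this symmetry, the two capacities can be very far apart. For comparison, a noiseless mode has capacity $g(\beta)=\log\beta+O(1)$ \cite{caves94}.

\begin{theorem}[Unbounded Loss] \label{th:gap}
For any $0<\epsilon\le1$, there is a single-mode measurement such that $C(\beta)\le\epsilon$ for all $\beta>0$, whereas $\tilde C(\beta)\ge\log\beta-\log\log\beta-O(1)$ as $\beta\to\infty$. The implied constant depends on $\epsilon$.
\end{theorem}

\begin{IEEEproof}
Split the nonnegative integers into consecutive intervals $I_1,I_2,\ldots$ of lengths
\begin{align}
d_u\triangleq\left\lceil\frac2\epsilon\log\frac{4u^2}{\epsilon}\right\rceil,
\end{align}
and let $|e_u\rangle=d_u^{-1/2}\sum_{k\in I_u}|k\rangle$, where $|k\rangle$ is the $k$-photon state. The measurement outputs $u\ge1$ with probability $\langle e_u|\rho|e_u\rangle$ and outputs $0$ otherwise. The states $|e_u\rangle$ are received without error, and the first $\lfloor\beta/d_{\lceil\beta\rceil}\rfloor$ of them have at most $\beta$ photons. This proves the bound on $\tilde C$.

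The average state of a sharp ensemble is rotation invariant. So is its marginal on use $i$, which is therefore diagonal in the number basis. Thus $\Pr\{Y_i=u\}=\Pr\{B^{(i)}\in I_u\}/d_u$ for $u\ge1$. With $d_0\triangleq0$, this gives $\E[d_{Y_i}]=1$. By Gibbs' inequality,
\begin{align}
H(Y_i)\le\frac\epsilon2\E[d_{Y_i}]+\log\sum_{u\ge0}e^{-\epsilon d_u/2}\le\frac\epsilon2+\sum_{u\ge1}\frac{\epsilon}{4u^2}<\epsilon.
\end{align}
Since $\chi\le\sum_iH(Y_i)$, Theorem~\ref{th:coding} yields $C(\beta)\le\epsilon$.
\end{IEEEproof}

It is natural to ask whether a small tolerance in the photon number removes the loss. If the error probability only has to vanish, it does. Take the product codewords of Sec.~\ref{sec:def}, append a number state that centers their photon number in a window of width $N^{2/3}$, and project onto the window. By Chebyshev's inequality, every rate below $\tilde C(\beta)$ is then achieved. The next theorem shows that such codes cannot have a positive error exponent above $C(\beta)$. Its proof writes a spectral projector as a polynomial of low degree, a device borrowed from many-body theory (see, e.g., \cite{kuwahara17}).

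\begin{theorem}[Almost Equal Cost] \label{th:window}
Consider any channel, and let $\beta,\gamma>0$ and $w=o(N)$. Suppose that for infinitely many $N$, there is a code of size $M\ge e^{NR}$ and error probability at most $e^{-\gamma N}$ whose codewords are supported on $k-w\le B_N\le k$, where $k=\lfloor N\beta\rfloor$. Then $R\le C(\beta)$.
\end{theorem}

\begin{IEEEproof}
We will extract a sharp ensemble with $\chi\ge NR-o(N)$. We may assume that $w$ is an integer with $1\le w\le\min\{k,N\}$ and, by choosing the best eigenvector of each codeword, that the codewords are pure states $\psi_1,\ldots,\psi_M$. For each $N$, we also reduce every channel output to a finite-dimensional system, by truncation or quantization, so finely that the error probability is at most $p\triangleq2e^{-\gamma N}$. This does not increase $\chi$ for any ensemble. The decoding operators are denoted by $\Lambda_m$.

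Fix $\alpha\in[1/2,1)$ with $\alpha\gamma\ge(1-\alpha)R$ and let
\begin{align}
Q(\rho\|\tau)\triangleq\Tr\Big[\big(\tau^{\frac{1-\alpha}{2\alpha}}\rho\,\tau^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].
\end{align}
This quantity has three known properties. (a)~As a function of $\rho\ge0$, it is nondecreasing, subadditive, and homogeneous of degree $\alpha$ \cite[Ch.~IV]{bhatia97}. (b)~It does not decrease when one channel is applied to both arguments \cite{frank13}. (c)~For states, $D(\rho\|\tau)\ge-(1-\alpha)^{-1}\log Q(\rho\|\tau)$ \cite{muller13}.

Let $P_j$ project onto $B_N=j$. For each $m$, choose $j$ with $\|P_j\psi_m\|^2\ge1/(w+1)$, and let $\varphi_m$ be the normalized $P_j\psi_m$. By Lagrange interpolation,
\begin{align} \label{eq:lagrange}
P_j\psi_m=\prod_{\substack{k-w\le l\le k\\ l\ne j}}\frac{B^{(1)}+\cdots+B^{(N)}-l}{j-l}\;\psi_m=\sum_TA_T\psi_m.
\end{align}
Here the product has been multiplied out and each term assigned to a set $T$ of $w$ uses that contains all uses on which it acts. We set $A_T$ to zero where the uses in $T$ hold more than $k$ photons, which does not affect \eqref{eq:lagrange}. Elsewhere, the terms that the numerator contributes to $A_T$ have total modulus at most $(2k)^w$, and the denominator has modulus at least $w!/2^w$. Hence $\|A_T\|\le(4k)^w/w!=e^{o(N)}$. The number of sets $T$ is also $e^{o(N)}$, so the Cauchy--Schwarz inequality gives
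\begin{align}
|\varphi_m\rangle\langle\varphi_m|\le e^{o(N)}\sum_TA_T|\psi_m\rangle\langle\psi_m|A_T^\dagger,
\end{align}
uniformly in $m$.

Let $\sigma_m$ and $\sigma'_m$ be the outputs for $\psi_m$ and $\varphi_m$, and let $\tau$ be the average of all $\sigma'_m$. Using (a), then (b) for the partial trace over $T$, and then $\Tr_T(A_T\rho A_T^\dagger)\le\|A_T\|^2\Tr_T\rho$, we obtain
\begin{align} \label{eq:q1}
Q(\sigma'_m\|\tau)\le e^{o(N)}\sum_TQ(\Tr_T\sigma_m\|\Tr_T\tau).
\end{align}

The uses in $T$ are now restored. Their input lies in a subspace of dimension $d=\binom{k+nw}{nw}=e^{o(N)}$, whose maximally mixed state we call $\pi_T$. Let $\rho$ be obtained from $\psi_m$ by applying the channel only outside $T$. Then $\pi_T\otimes\Tr_T\sigma_m$ is the average of the $d^2$ conjugates of $\rho$ by the discrete Weyl unitaries of this subspace, all of which preserve $\pi_T\otimes\Tr_T\tau$. With $\tau_T\triangleq\cN^{\otimes w}(\pi_T)\otimes\Tr_T\tau$, (a) and (b) give
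\begin{align} \label{eq:q2}
Q(\Tr_T\sigma_m\|\Tr_T\tau)\le d^2Q(\rho\|\pi_T\otimes\Tr_T\tau)\le d^2Q(\sigma_m\|\tau_T)\le d^2\big[p^\alpha+(\Tr\Lambda_m\tau_T)^{1-\alpha}\big],
\end{align}
where the last step applies the measurement $\{\Lambda_m,I-\Lambda_m\}$.

Since $\tau_T$ does not depend on $m$, we have $\sum_m\Tr\Lambda_m\tau_T\le1$. By concavity, the last bracket in \eqref{eq:q2} averages over $m$ to at most $p^\alpha+M^{\alpha-1}\le3e^{-(1-\alpha)NR}$. Combining this with \eqref{eq:q1}, (c), and Jensen's inequality,
\begin{align}
\frac1M\sum_mD(\sigma'_m\|\tau)\ge-\frac1{1-\alpha}\log\Big[\frac1M\sum_mQ(\sigma'_m\|\tau)\Big]\ge NR-o(N).
\end{align}
The states $\varphi_m$ form a sharp ensemble in $\Omega(\beta)$, so $R\le C(\beta)$ by Theorem~\ref{th:coding}.
\end{IEEEproof}

\section{Gaussian Channels} \label{sec:gauss}

The suprema in Theorem~\ref{th:coding} run over entangled states of any length. In this section, they are evaluated for linear optical links.

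\begin{definition} \label{def:gauss}
A \emph{Gaussian channel} adjoins finitely many modes in the vacuum state, applies a Gaussian unitary, and discards some of the modes. A \emph{Gaussian measurement} is a Gaussian channel followed by a measurement of the position quadrature of every output mode.
\end{definition}

This covers all bosonic Gaussian channels in the usual sense \cite[Ch.~12]{holevo19}, as well as noisy homodyne and heterodyne receivers. For the outcome of a Gaussian measurement, $S$ denotes differential entropy. The vacuum is denoted by $\rho_0$ and has variance $1/2$ in every quadrature. A constant displacement of the output is irrelevant and is taken to be zero.

\subsection{An Uncertainty Relation}

We begin with $m$ two-mode squeezers. Write $\bz=(u_1,\ldots,u_m,v_1,\ldots,v_m)$. For $\br\in\R^m$, let $c_j=\cosh r_j$ and $s_j=\sinh r_j$, and introduce new coordinates $\bx,\by\in\R^m$ by
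\begin{align} \label{eq:coords}
u_j=c_jx_j-s_jy_j,\qquad v_j=c_jy_j-s_jx_j.
\end{align}
This substitution preserves volume. A function $\varphi\in L^2(\R^{2m})$, read as a kernel in $(\bx,\by)$, is therefore a Hilbert--Schmidt operator $K$ of the same norm. For a unit vector $\varphi$, the entanglement between $\bx$ and $\by$ is
\begin{align}
S_\br(\varphi)\triangleq S(KK^\dagger).
\end{align}
If $\varphi$ is the wave function of modes $a'_j,a''_j$ with positions $u_j,v_j$, then $KK^\dagger$ is the state of the modes $c_ja'_j+s_j(a''_j)^\dagger$. In particular, the vacuum, which is proportional to $e^{-\|\bz\|^2/2}$, has $S_\br=S_{-\br}=\sum_jg(s_j^2)$.

Now let $\varphi$ be a unit vector such that the density $|\varphi|^2$ has finite second moments. Write $K=\sum_a\sqrt{p_a}|e_a\rangle\langle e'_a|$ for the singular value decomposition, with all $p_a>0$. For each coordinate $z$ of $\bz$, with mean $\bar z$ under $|\varphi|^2$, let $K^z$ be the operator that corresponds to $(z-\bar z)\varphi$, and let $K^z_{ab}=\langle e_a|K^z|e'_b\rangle$. Define
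\begin{align} \label{eq:gamma}
\Gamma_\br(\varphi)\triangleq\sum_z\sum_{a,b}\Phi_{ab}\re(K^z_{ab}K^z_{ba}),\qquad
\Phi_{ab}\triangleq\frac{\omega_{ab}}{\sinh\omega_{ab}},\qquad
\omega_{ab}\triangleq\frac12\log\frac{p_a}{p_b},
\end{align}
where $\Phi_{ab}=1$ if $p_a=p_b$. It will turn out that $2\Gamma_\br$ is the rate at which $S_\br$ decreases under a weak measurement of $\bz$. This rate can be negative, but it is bounded below by an odd function of $\br$. The bound is linear in the second moments and tight for two-mode squeezed vacua, in the spirit of the entanglement bounds in \cite{giedke03, adesso26}.

\begin{lemma} \label{lem:local}
Let $\kappa(r)\triangleq\sinh(2r)\log\coth|r|$ and $\kappa(0)\triangleq0$. Then
\begin{align} \label{eq:local}
\Gamma_\br(\varphi)\ge2\sum_{j=1}^m\kappa(r_j)\Cov(u_j,v_j),
\end{align}
where the covariances refer to $|\varphi|^2$. Consequently, $\Gamma_\br(\varphi)+\Gamma_{-\br}(\varphi)\ge0$.
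\end{lemma}

\begin{IEEEproof}
We bound the contribution of one pair $u_j,v_j$ to \eqref{eq:gamma} and drop the index $j$. Changing the signs of $r$, $y$, and $v$ together preserves \eqref{eq:coords}, this contribution, and $\kappa(r)\Cov(u,v)$. We may thus assume $r\ge0$.

Let $\hat x$ and $\hat y$ denote multiplication by $x-\bar x$ and $y-\bar y$, so that $K^u=c\hat xK-sK\hat y$ and $K^v=cK\hat y-s\hat xK$. Since $\hat xK$ and $K\hat y$ are Hilbert--Schmidt, the Hermitian arrays $x_{ab}=\langle e_a|\hat x|e_b\rangle$ and $y_{ab}=\langle e'_a|\hat y|e'_b\rangle$ are well defined. They satisfy $(\hat xK)_{ab}=x_{ab}\sqrt{p_b}$ and $(K\hat y)_{ab}=\sqrt{p_a}\,y_{ab}$. Put
\begin{align}
\mu^\pm_{ab}\triangleq\tfrac12\sqrt{p_ap_b}\,|x_{ab}\pm y_{ab}|^2,\qquad
\lambda^\pm_{ab}\triangleq\cosh2r\mp\sinh2r\cosh\omega_{ab}.
\end{align}
Using $p_a+p_b=2\sqrt{p_ap_b}\cosh\omega_{ab}$,
\begin{align} \label{eq:pair}
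\re(K^u_{ab}K^u_{ba}+K^v_{ab}K^v_{ba})
&=\sqrt{p_ap_b}\big[(|x_{ab}|^2+|y_{ab}|^2)\cosh2r-2\re(x_{ab}y_{ab}^*)\sinh2r\cosh\omega_{ab}\big]\notag\\
&=\lambda^+_{ab}\mu^+_{ab}+\lambda^-_{ab}\mu^-_{ab}.
\end{align}

The covariance of $x$ and $y$ is the Hilbert--Schmidt inner product of $\hat xK$ and $K\hat y$. The first operator vanishes on vectors orthogonal to all $e'_b$, and the second has its range in the closed span of the $e_a$. Hence
\begin{align}
2\Cov(x,y)=2\sum_{a,b}\sqrt{p_ap_b}\re(x_{ab}y_{ab}^*)=\sum_{a,b}(\mu^+_{ab}-\mu^-_{ab}).
\end{align}
Bessel's inequality and symmetrization in $a,b$ give
\begin{align}
\Var x+\Var y\ge\sum_{a,b}\big(p_b|x_{ab}|^2+p_a|y_{ab}|^2\big)=\sum_{a,b}(\mu^+_{ab}+\mu^-_{ab})\cosh\omega_{ab},
\end{align}
which also shows that all sums converge absolutely. By \eqref{eq:coords},
\begin{align} \label{eq:cov}
2\Cov(u,v)=2\Cov(x,y)\cosh2r-(\Var x+\Var y)\sinh2r\le\sum_{a,b}(\lambda^+_{ab}\mu^+_{ab}-\lambda^-_{ab}\mu^-_{ab}).
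\end{align}

For $r>0$, both $\lambda^+_{ab}$ and $\Phi_{ab}-\kappa(r)$ are decreasing functions of $|\omega_{ab}|$. Both vanish at $|\omega_{ab}|=\log\coth r$, where $\cosh\omega_{ab}=\coth2r$ and $\sinh|\omega_{ab}|=1/\sinh2r$. They therefore have the same sign. Since also $\lambda^-_{ab}>0$,
\begin{align} \label{eq:termwise}
\Phi_{ab}\lambda^+_{ab}\ge\kappa(r)\lambda^+_{ab},\qquad\Phi_{ab}\lambda^-_{ab}\ge-\kappa(r)\lambda^-_{ab}.
\end{align}
These inequalities are trivial for $r=0$. Multiplying \eqref{eq:pair} by $\Phi_{ab}$, summing, and applying \eqref{eq:termwise} and \eqref{eq:cov} proves \eqref{eq:local}. The last claim follows because $\kappa$ is odd and the covariances do not depend on $\br$.
\end{IEEEproof}

The lemma is integrated by measuring $\bz$ with increasing precision, which is the stochastic localization of Eldan \cite{eldan13} applied to a wave function.

\begin{lemma} \label{lem:ent}
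Let $\psi$ be a unit vector of bounded photon number, i.e., a polynomial times $e^{-\|\bz\|^2/2}$. For any $\br\in\R^m$,
\begin{align} \label{eq:ent}
S_\br(\psi)+S_{-\br}(\psi)\ge2\sum_{j=1}^mg(\sinh^2r_j).
\end{align}
\end{lemma}

\begin{IEEEproof}
For $t>0$ and $\bh\in\R^{2m}$, let
\begin{align}
\psi_{t,\bh}(\bz)\triangleq e^{\bh\cdot\bz-t\|\bz\|^2}\psi(\bz),
\end{align}
and let $\gamma_t$ be the centered Gaussian density with covariance $tI$. Then $|\psi_{t,\bh}(\bz)|^2\gamma_t(\bh)=|\psi(\bz)|^2\gamma_t(\bh-2t\bz)$. Thus $\|\psi_{t,\bh}\|^2\gamma_t(\bh)$ is the density of $\bH_t\triangleq2t\bZ+\sqrt t\,\bW$, where $\bZ$ has density $|\psi|^2$ and $\bW$ is an independent standard Gaussian vector. Let $\varphi_t$ be the normalized $\psi_{t,\bH_t}$, so that $|\varphi_t|^2$ is the conditional density of $\bZ$ given $\bH_t$. We will first show that
\begin{align} \label{eq:flow}
\E[S_\br(\varphi_T)]=S_\br(\psi)-2\int_0^T\E[\Gamma_\br(\varphi_t)]\,dt,
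\end{align}
and then let $T\to\infty$.

Since the entropy is not smooth, we regularize it. For $\eta>0$, define
\begin{align}
f(p)\triangleq-p\log\frac{p+\eta}{1+\eta},\qquad F(K)\triangleq\|K\|^2\Tr f\!\left(\frac{KK^\dagger}{\|K\|^2}\right),
\end{align}
with the Hilbert--Schmidt norm. Functions are identified with operators as above. The function $f$ vanishes at $0$ and is holomorphic near $[0,1]$. By Cauchy's integral formula, $F$ is smooth for $K\ne0$, and $F$ and its first two derivatives are bounded on the unit sphere. We denote the derivatives in the direction $L$ by $F'[L]$ and $F''[L]$. The same formula gives the usual expression \cite[Sec.~V.3]{bhatia97}
\begin{align} \label{eq:dk}
\frac{d^2}{d\delta^2}\Tr f(\sigma+\delta\Delta)\Big|_{\delta=0}=\sum_{a,b}\frac{f'(p_a)-f'(p_b)}{p_a-p_b}|\Delta_{ab}|^2
\end{align}
for Hermitian trace-class $\Delta$, in a complete eigenbasis of a state $\sigma$. The quotient means $f''(p_a)$ if $p_a=p_b$.

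Let $\|K\|=1$ and $\Tr K^\dagger L=0$. For complex $\zeta$, we have $\|K+\zeta L\|^2=1+|\zeta|^2\|L\|^2$ and
\begin{align}
(K+\zeta L)(K+\zeta L)^\dagger=KK^\dagger+(\zeta LK^\dagger+\zeta^*KL^\dagger)+|\zeta|^2LL^\dagger.
\end{align}
The terms in $|\zeta|^2$ contribute equally to $F''[L]$ and $F''[iL]$. For the middle term, we use \eqref{eq:dk}, the relation $(LK^\dagger)_{ab}=L_{ab}\sqrt{p_b}$, and the identity $|\xi_1+\xi_2^*|^2-|\xi_1-\xi_2^*|^2=4\re(\xi_1\xi_2)$. Terms with $p_ap_b=0$ drop out, and
\begin{align} \label{eq:hess}
F''[L]-F''[iL]=-4\sum_{a,b}\Phi^\eta_{ab}\re(L_{ab}L_{ba}),\qquad
\Phi^\eta_{ab}\triangleq-\sqrt{p_ap_b}\,\frac{f'(p_a)-f'(p_b)}{p_a-p_b}.
\end{align}
Now $-f''(p)=(p+2\eta)/(p+\eta)^2$ lies in $[0,1/p]$ and tends to $1/p$ as $\eta\to0$. Hence $0\le\Phi^\eta_{ab}\le\Phi_{ab}\le1$ and $\Phi^\eta_{ab}\to\Phi_{ab}$. Let $\Gamma^\eta_\br$ be given by \eqref{eq:gamma} with $\Phi^\eta_{ab}$ in place of $\Phi_{ab}$.

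By the chain rule, with all derivatives taken at $\varphi=\psi_{t,\bh}$,
\begin{align} \label{eq:gen}
\Big(\frac{\partial}{\partial t}+\frac12\nabla_\bh^2\Big)F(\psi_{t,\bh})=\frac12\sum_z\big(F''[z\varphi]-F'[z^2\varphi]\big).
\end{align}
Because $F$ is homogeneous of degree two, its mixed second derivative in the directions $\varphi$ and $L$ equals $F'[L]$. It follows that each term in \eqref{eq:gen} is unchanged if $z$ is replaced by $z-\bar z$. Furthermore, $z$ is linear in $(\bx,\by)$, so the factor $e^{i\delta(z-\bar z)}$ multiplies $K$ by a unitary on each side and preserves $F$. Differentiating twice in $\delta$ gives $F'[(z-\bar z)^2\varphi]=F''[i(z-\bar z)\varphi]$. Since $(z-\bar z)\varphi$ is orthogonal to $\varphi$, \eqref{eq:hess} and homogeneity show that \eqref{eq:gen} equals $-2\|\varphi\|^2\Gamma^\eta_\br(\varphi/\|\varphi\|)$.

We have $\E[F(\varphi_t)]=\int F(\psi_{t,\bh})\gamma_t(\bh)\,d\bh$ and $\partial\gamma_t/\partial t=\frac12\nabla^2\gamma_t$. Integration by parts therefore yields
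\begin{align} \label{eq:ode}
\frac{d}{dt}\E[F(\varphi_t)]=-2\E[\Gamma^\eta_\br(\varphi_t)].
\end{align}
To justify this, note that $F(\psi_{t,\bh})$ and the derivatives involved are bounded by a constant times $\int(1+\|\bz\|^2)^2|\psi_{t,\bh}|^2d\bz$. After multiplication by $\gamma_t(\bh)$, this bound has Gaussian decay in $\bh$, locally uniformly in $t>0$.

As $t\to0$, $\varphi_t\to\psi$ almost surely, so $\E[F(\varphi_t)]\to F(\psi)$. We integrate \eqref{eq:ode} over $(0,T)$ and let $\eta\to0$. On unit vectors, $F$ increases to $S_\br$, so monotone convergence applies to the end points. Dominated convergence applies to the integral, because $|\Gamma^\eta_\br(\varphi_t)|\le\sum_z\|K^z\|^2\le\E[\|\bZ\|^2\,|\,\bH_t]$. This proves \eqref{eq:flow}. Adding it for $\br$ and $-\br$ and using Lemma~\ref{lem:local},
\begin{align} \label{eq:mono}
S_\br(\psi)+S_{-\br}(\psi)\ge\E[S_\br(\varphi_T)+S_{-\br}(\varphi_T)].
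\end{align}

Finally, $\varphi_T$ is proportional to $\psi(\bz)e^{-T\|\bz-\bZ_T\|^2}$, where $\bZ_T=\bZ+\bW/(2\sqrt T)$. The substitution $\bz=\bZ_T+\bxi/\sqrt{2T}$ translates and rescales $\bx$ and $\by$ separately, for either sign of $\br$, and hence preserves both entropies. It turns $\varphi_T$ into a multiple of
\begin{align}
\psi\big(\bZ_T+\bxi/\sqrt{2T}\big)\,e^{-\|\bxi\|^2/2}.
\end{align}
Since $\psi$ is bounded and continuous, this converges in $L^2$ to $\psi(\bZ)e^{-\|\bxi\|^2/2}$ as $T\to\infty$. Almost surely $\psi(\bZ)\ne0$, so the normalized state converges to the vacuum. The entropy is nonnegative and lower semicontinuous, and \eqref{eq:ent} follows from \eqref{eq:mono} by Fatou's lemma.
\end{IEEEproof}

Intuitively, a precise enough Gaussian measurement erases every feature of $\psi$ and leaves only its own Gaussian window. On the way there, either entanglement may grow on average, but their sum cannot.

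\begin{theorem}[Uncertainty Relation] \label{th:ur}
Let $\cN$ be a Gaussian channel or Gaussian measurement. Let $\rho$ be an input state of bounded photon number and $\rho'$ its rotation by $\pi/2$. Then
\begin{align} \label{eq:ur}
S(\cN(\rho))+S(\cN(\rho'))\ge2S(\cN(\rho_0)).
\end{align}
\end{theorem}

\begin{IEEEproof}
We count the adjoined vacuum modes of Definition~\ref{def:gauss} as part of the input. They are invariant under rotations, so the rotation may be applied to all modes.

Consider first a Gaussian channel with $m$ output modes $o_j$. By Williamson's theorem, a Gaussian unitary at the output, which changes no entropy, makes $\cN(\rho_0)$ a product of thermal states. Denote their mean photon numbers by $s_j^2=\sinh^2r_j$. In the Heisenberg picture, $o_j=\alpha_j+\tilde\alpha_j^\dagger$, where $\alpha_j$ and $\tilde\alpha_j$ are linear combinations of the input annihilation operators. The vacuum expectations of $o_jo_k^\dagger$, $o_j^\dagger o_k$, and $o_jo_k$ are, respectively,
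\begin{align}
[\alpha_j,\alpha_k^\dagger]=c_j^2\delta_{jk},\qquad[\tilde\alpha_j,\tilde\alpha_k^\dagger]=s_j^2\delta_{jk},\qquad[\alpha_j,\tilde\alpha_k^\dagger]=0.
\end{align}
Thus $a'_j=\alpha_j/c_j$ and $a''_j=\tilde\alpha_j/s_j$ are $2m$ orthonormal modes, and $o_j=c_ja'_j+s_j(a''_j)^\dagger$. If $s_j=0$, then $\tilde\alpha_j=0$ and we take a new vacuum mode as $a''_j$.

A unitary change of mode basis preserves the photon number. The reduced state of these $2m$ modes is therefore a finite mixture of pure states $\psi$ of bounded photon number. Such a state has output entropy $S_\br(\psi)$. The rotation replaces $o_j$ by $i(c_ja'_j-s_j(a''_j)^\dagger)$, so the rotated state has output entropy $S_{-\br}(\psi)$. Lemma~\ref{lem:ent} and the concavity of $S$ give \eqref{eq:ur}.

For a measurement, the outcomes are $m$ commuting, linearly independent quadratures. An invertible linear map of the outcomes shifts all three entropies equally, so we may assume that their covariance in the vacuum is $I/2$. They are then $(\alpha_j+\alpha_j^\dagger)/\sqrt2$ with $[\alpha_j,\alpha_k^\dagger]=\delta_{jk}$, i.e., the positions of $m$ orthonormal modes. The rotation turns them into the momenta, up to a sign. By \cite{beckner75, bbm75} and concavity, the differential entropies of the positions and of the momenta add up to at least $m\log\pi e$, which is the value for the vacuum.
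\end{IEEEproof}

\subsection{Channel Capacity}

For a positive semidefinite $n\times n$ matrix $\Sigma$, let $\rho_\Sigma$ be the mixture of coherent states whose complex amplitude vector is circularly symmetric Gaussian with covariance $\Sigma$. Its mean photon number is $\Tr\Sigma$. The main result of the paper is the following.

\begin{theorem}[Equal-Cost Capacity] \label{th:main}
For any Gaussian channel or Gaussian measurement and any $\beta>0$,
\begin{align} \label{eq:main}
C(\beta)=\max_{\Sigma\ge0,\ \Tr\Sigma\le\beta}S(\cN(\rho_\Sigma))-S(\cN(\rho_0)).
\end{align}
Moreover, $C(\beta)\ge\tilde C(\beta)/2$.
\end{theorem}

\begin{IEEEproof}
Call the right-hand side of \eqref{eq:main} $C^*$. Let $\cE\in\Omega(\beta)$ be any ensemble, with average state $\bar\rho$, and let $\bar\rho'$ be the average state of $\cE_{\pi/2}$. Let $\sigma$ be the average of the $2\ell$ single-use marginals of $\bar\rho$ and $\bar\rho'$. By subadditivity and concavity,
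\begin{align} \label{eq:sub}
S(\cN^{\otimes\ell}(\bar\rho))+S(\cN^{\otimes\ell}(\bar\rho'))\le2\ell S(\cN(\sigma)).
\end{align}
A rotation by $\pi/2$ changes the sign of $a_ja_k$, so $\Tr(\sigma a_ja_k)=0$. The matrix $\Sigma_{jk}=\Tr(\sigma a_k^\dagger a_j)$ is positive semidefinite with trace at most $\beta$. Thus $\sigma$ and $\rho_\Sigma$ have the same uncentered second moments, and so do their outputs. For given second moments, the centered Gaussian state or density has the largest entropy \cite[Ch.~12]{holevo19}, so $S(\cN(\sigma))\le S(\cN(\rho_\Sigma))$.

Now apply Theorem~\ref{th:ur} to $\cN^{\otimes\ell}$ and each state of $\cE$, average, and subtract the result from \eqref{eq:sub}. This gives
\begin{align} \label{eq:tradeoff}
\chi(\cE)+\chi(\cE_{\pi/2})\le2\ell C^*.
\end{align}
For a sharp ensemble the two terms are equal, so $C(\beta)\le C^*$ by Theorem~\ref{th:coding}. For a general ensemble the second term is nonnegative, so $\tilde C(\beta)\le2C^*$ by \eqref{eq:ctilde}.

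For achievability, take the continuous family of coherent states that defines an optimal $\rho_\Sigma$. Their outputs are displacements of $\cN(\rho_0)$, so the mutual information is $C^*$. By circular symmetry, it remains $C^*$ after any rotation. To obtain an ensemble $\cE^{(k)}$, round the amplitudes towards zero on a finite grid that becomes wider and finer with $k$, project each state onto $B\le k$, and normalize. Neither step increases the mean photon number. As $k\to\infty$, each state and the average state converge in trace norm. The lower semicontinuity of $D$ in \eqref{eq:chi} and Fatou's lemma, over the amplitudes and $\theta$, give $\liminf_k\bar\chi(\cE^{(k)})\ge C^*$. Hence $C(\beta)\ge C^*$ by Theorem~\ref{th:coding}.
\end{IEEEproof}

An exact photon number thus takes away two advantages: squeezing the signals, and spending more power in the better quadrature. No entanglement between channel uses can recover either of them. The factor $1/2$ cannot be improved.

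\begin{corollary} \label{cor:homodyne}
For ideal homodyne detection, i.e., a measurement of the position of one mode,
\begin{align}
C(\beta)=\tfrac12\log(1+2\beta),\qquad\tilde C(\beta)=\Ci(\beta)=\log(1+2\beta).
\end{align}
\end{corollary}

\begin{IEEEproof}
The output variances in \eqref{eq:main} are $\beta+1/2$ and $1/2$, which gives $C$. The value of $\tilde C$ is known \cite{caves94, hall94}. It is at most $2C$ by Theorem~\ref{th:main}. It is attained by squeezed states of position variance $1/(4\beta+2)$, with Gaussian displacements that raise this variance to $\beta+1/2$, truncated as in the preceding proof.
\end{IEEEproof}

A Gaussian channel with one input and one output mode multiplies the mean of the two quadratures by a real matrix $A$ and maps their covariance $V$ to $AVA^T+V_\text{n}$. Let $V_0=AA^T/2+V_\text{n}$ be the output covariance for the vacuum. For these channels, the condition in Corollary~\ref{cor:insensitive} is also necessary.

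\begin{corollary} \label{cor:single}
For a Gaussian channel with one input and one output mode,
\begin{align} \label{eq:single}
C(\beta)=g\Big(\sqrt{\det(V_0+\beta AA^T)}-\tfrac12\Big)-g\Big(\sqrt{\det V_0}-\tfrac12\Big).
\end{align}
If $A^TV_0^{-1}A$ is a multiple of the identity, then the channel is phase-insensitive and $C=\tilde C$. Otherwise, $C(\beta)<\tilde C(\beta)$ for every $\beta>0$.
\end{corollary}

\begin{IEEEproof}
A single-mode Gaussian state with covariance $V$ has entropy $g(\sqrt{\det V}-1/2)$, so \eqref{eq:single} follows from \eqref{eq:main}. A Gaussian unitary at the output and a rotation at the input affect neither the capacities nor the stated condition. We may therefore assume that $V_0=\nu I$ and that $A$ is diagonal, with squared entries $A_1\ge A_2$. The condition then reads $A_1=A_2$.

If it holds, $V_\text{n}$ is a multiple of $I$, and an input rotation is undone by an output rotation. If $A_1>A_2$, use coherent states whose two quadratures have independent Gaussian displacements of variances $\beta+\delta$ and $\beta-\delta$. The cost is $\beta$, and the first determinant in \eqref{eq:single} is replaced by $(\nu+A_1(\beta+\delta))(\nu+A_2(\beta-\delta))$. Its derivative at $\delta=0$ is $\nu(A_1-A_2)>0$. After truncation, \eqref{eq:ctilde} gives $\tilde C(\beta)>C(\beta)$.
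\end{IEEEproof}

\section{Numerical Example}

Consider an ideal phase-sensitive amplifier with a gain of 10~dB, followed by a fiber that transmits half of the power, and an optimal quantum receiver. Here $AA^T=\diag(5,1/20)$ and $V_\text{n}=I/4$. By Corollary~\ref{cor:single},
\begin{align} \label{eq:psa}
C(\beta)=g\!\left(\frac{\sqrt{(\beta+0.55)(\beta+5.5)}-1}{2}\right)-g\!\left(\frac{\sqrt{3.025}-1}{2}\right).
\end{align}
The ordinary capacity is $\tilde C(\beta)=g(\beta/2+81/80)$ for $\beta\ge6.975$ \cite[eqs.~(11)--(12), Cor.~3]{alg26}. Table~\ref{tab:rates} compares this link with the same fiber without the amplifier, whose capacity is $g(\beta/2)$, and with ideal homodyne detection.

\begin{table}[h]
\caption{Ordinary and equal-cost capacities in bits per channel use}
\label{tab:rates}
\centering
\begin{tabular}{r|c|cc|cc}
 & Fiber & \multicolumn{2}{c|}{Amplifier and fiber} & \multicolumn{2}{c}{Ideal homodyne}\\
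$\beta$ & $\tilde C=C$ & $\tilde C$ & $C$ & $\tilde C$ & $C$\\ \hline
10 & 3.90 & 4.14 & 2.97 & 4.39 & 2.20\\
100 & 7.10 & 7.13 & 5.98 & 7.65 & 3.83\\
1000 & 10.41 & 10.41 & 9.26 & 10.97 & 5.48
\end{tabular}
\end{table}

At these powers, the amplifier raises the ordinary capacity slightly but lowers the equal-cost capacity by about one bit. An ordinary transmitter can squeeze its signals so that the amplifier turns them into coherent states, which remain pure in the fiber. An equal-cost transmitter cannot align such squeezing with the amplifier. As $\beta\to\infty$, the difference $\tilde C-C$ tends to the second entropy in \eqref{eq:psa}, which is 1.15 bits.

\section{Summary and Conclusions}

We studied memoryless optical channels on finitely many modes, under the constraint that all codewords have the same, definite photon number. The capacity is still nondecreasing with the cost, and the equal-cost coding theorem of \cite{agrell15} remains true for phase-insensitive channels. For other channels, the following was proved:
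\begin{itemize}
\item Every Gaussian channel or Gaussian measurement has the equal-cost capacity \eqref{eq:main}, which is at least half of its ordinary capacity.
\item Ideal homodyne detection loses exactly half of its capacity at every power.
\item A Gaussian channel with one input and one output mode loses capacity at every power unless it is phase-insensitive.
\item A non-Gaussian measurement can have an arbitrarily small equal-cost capacity at all powers and yet an unbounded ordinary capacity.
\end{itemize}

For code design, this means that photon-number fluctuations within each codeword are needed at all rates between $C$ and $\tilde C$. A window of sublinear width is enough to make the error probability vanish, but not to make it vanish exponentially. The exact tradeoff between the width of the window and the error probability remains open.

\begin{thebibliography}{99}

\bibitem{shannon59} C.~E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, pp.~611--656, 1959.

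\bibitem{agrell15} E.~Agrell, ``Conditions for a monotonic channel capacity,'' \emph{IEEE Trans. Commun.}, vol.~63, pp.~738--748, 2015 (arXiv preprint, Sept. 2012).

\bibitem{caves94} C.~M. Caves and P.~D. Drummond, ``Quantum limits on bosonic communication rates,'' \emph{Rev. Mod. Phys.}, vol.~66, pp.~481--537, 1994.

\bibitem{hall94} M.~J.~W. Hall, ``Gaussian noise and quantum-optical communication,'' \emph{Phys. Rev. A}, vol.~50, pp.~3295--3303, 1994.

\bibitem{holevo22} A.~S. Holevo and S.~N. Filippov, ``Proof of the Gaussian maximizers conjecture for the communication capacity of noisy heterodyne measurements,'' arXiv:2206.02133, 2022.

\bibitem{ghg15} V.~Giovannetti, A.~S. Holevo, and R.~Garc\'ia-Patr\'on, ``A solution of Gaussian optimizer conjecture for quantum channels,'' \emph{Commun. Math. Phys.}, vol.~334, pp.~1553--1571, 2015.

\bibitem{adesso26} G.~Adesso, ``Optimality of Gaussian entanglement of formation,'' arXiv:2608.01909, 2026.

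\bibitem{alg26} G.~Adesso, L.~Lami, and V.~Giovannetti, ``Classical capacity of single-mode bosonic Gaussian channels,'' arXiv:2610.22308, 2026.

\bibitem{gao26} Y.~Gao and G.~Adesso, ``Entanglement cost and classical capacity of multimode Gaussian states and channels,'' arXiv:2611.22915, 2026.

\bibitem{bartlett07} S.~D. Bartlett, T.~Rudolph, and R.~W. Spekkens, ``Reference frames, superselection rules, and quantum information,'' \emph{Rev. Mod. Phys.}, vol.~79, pp.~555--609, 2007.

\bibitem{zhuang21} Q.~Zhuang, ``Quantum-enabled communication without a phase reference,'' arXiv:2010.11974, 2020.

\bibitem{cacioppo21} A.~Cacioppo, J.~N\"otzel, and M.~Rosati, ``Compound channel capacities under energy constraints and application,'' arXiv:2105.04274, 2021.

\bibitem{fluct26} ``Photon-number fluctuations and exact capacity corrections for quantum optical communication,'' arXiv:2612.18969, 2026.

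\bibitem{beckner75} W.~Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. Math.}, vol.~102, pp.~159--182, 1975.

\bibitem{bbm75} I.~Bia{\l}ynicki-Birula and J.~Mycielski, ``Uncertainty relations for information entropy in wave mechanics,'' \emph{Commun. Math. Phys.}, vol.~44, pp.~129--132, 1975.

\bibitem{depalma21} G.~De~Palma and D.~Trevisan, ``The generalized strong subadditivity of the von Neumann entropy for bosonic quantum systems,'' arXiv:2105.05627, 2021.

\bibitem{holevo19} A.~S. Holevo, \emph{Quantum Systems, Channels, Information}, 2nd~ed. Berlin: De Gruyter, 2019.

\bibitem{hayashi03} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, pp.~1753--1768, 2003.

\bibitem{kuwahara17} T.~Kuwahara, I.~Arad, L.~Amico, and V.~Vedral, ``Local reversibility and entanglement structure of many-body ground states,'' \emph{Quantum Sci. Technol.}, vol.~2, 015005, 2017.

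\bibitem{bhatia97} R.~Bhatia, \emph{Matrix Analysis}. New York: Springer, 1997.

\bibitem{frank13} R.~L. Frank and E.~H. Lieb, ``Monotonicity of a relative R\'enyi entropy,'' \emph{J. Math. Phys.}, vol.~54, 122201, 2013.

\bibitem{muller13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, ``On quantum R\'enyi entropies: A new generalization and some properties,'' \emph{J. Math. Phys.}, vol.~54, 122203, 2013.

\bibitem{giedke03} G.~Giedke, M.~M. Wolf, O.~Kr\"uger, R.~F. Werner, and J.~I. Cirac, ``Entanglement of formation for symmetric Gaussian states,'' \emph{Phys. Rev. Lett.}, vol.~91, 107901, 2003.

\bibitem{eldan13} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, pp.~532--569, 2013.

\end{thebibliography}

\end{document}
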